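\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spann}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Identifiability of Complete Dictionary Learning from Signs Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete dictionary learning asks for a factorization $M=DB$ in which $D$ has $r$ independent columns and every column of $B$ has at most $k$ non-zero entries. The known deterministic guarantees of uniqueness assume that the samples are in general position. We ask whether the signs of $B$ can guarantee uniqueness on their own, whatever the magnitudes. They can, up to linear sparsity: if $k\le r/400$, one positive sample on each support determines the dictionary, whereas no sign pattern does so if $k\ge 3r/4$. For $k=o(r)$, the smallest sign pattern that guarantees uniqueness has $\Theta(r)+2^{k+o(k)}$ columns. For fixed $k\geq2$ and random supports, uniqueness for all positive magnitudes simultaneously sets in at $(r/k)(\log r+2\log\log r)$ samples, and below this threshold no choice of magnitudes gives uniqueness. These results cover the range $2\le k<\sqrt{r-1}$ for large $r$. In that range, we observe that no data satisfy the spark-based criterion of Cohen and Gillis.
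\end{abstract}

\section{Introduction}

The atoms of a learned dictionary can be interpreted only if the data determine them. For complete dictionaries, Cohen and Gillis~\cite{CG} proved that this is the case when each hyperplane spanned by $r-1$ atoms contains enough samples in general position. They also showed by example that an accidental alignment of samples can create a second decomposition.

General position is a statement about the numerical values of the unknown coefficients. Prior knowledge is often qualitative: one knows which components occur together, and that their proportions are positive. This suggests the following question.
\begin{quote}
\emph{Can the signs of the coefficients exclude every harmful alignment, so that the decomposition is unique for all magnitudes?}
\end{quote}
The magnitudes may be tied, arbitrarily unbalanced, or chosen by an adversary who has seen all the supports. The competing decomposition may have any supports and any signs. We have not found this question in the literature. We determine, up to a constant factor, the sparsity levels at which the answer is positive, and we find the exponential rate of the number of samples required.

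Section~\ref{sec:form} sets up the problem, reviews earlier criteria, and gives examples and lower bounds. Section~\ref{sec:main} contains the three main results. Theorem~\ref{th:all} shows that one positive sample per support suffices when $r\ge400k$. Theorem~\ref{th:rand} uses a quantitative form of the same argument to treat random supports. Theorem~\ref{th:min} bounds the least possible number of samples.

\section*{Notations}

We write $[r]=\{1,\dots,r\}$ and call a set with $k$ elements a $k$-set. The support of $x$ is $\supp(x)$, its size is $\|x\|_0$, and $x$ is $k$-sparse if $\|x\|_0\le k$. A vector is \emph{positive on $T$} if it is nonnegative with support exactly $T$. The $c$th column of $A$ is $a_c$, and $A(I,J)$ is the submatrix with rows $I$ and columns $J$. The unit vectors are $e_j$ and the all-ones vector is $\one$. A matrix is \emph{monomial} if it is a permutation matrix times an invertible diagonal matrix. Throughout, $2\le k<r$.

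\section{Formalism, previous results and examples}\label{sec:form}

We use the low-rank sparse component analysis (LRSCA) model of~\cite{CG}:
\begin{equation}\label{eq:model}
M=DB,\quad D\in\R^{p\times r},\quad B\in\R^{r\times n},\quad \rank(M)=r,\quad \|b_i\|_0\le k\ \text{ for all } i .
\end{equation}
Every other decomposition of $M$ has the form $(DA^{-1},AB)$ with $A$ invertible. Uniqueness up to permutation and scaling is therefore a property of $B$.

\begin{definition}
A matrix $B$ with $k$-sparse columns is \emph{identifiable} if every invertible $A$ for which $AB$ has $k$-sparse columns is monomial. A sign pattern in $\{+,-,0\}^{r\times n}$ with $k$-sparse columns is \emph{identifying} if every real matrix with these signs is identifiable.
\end{definition}

The rank constraint in~\eqref{eq:model} needs no separate treatment.

\begin{lemma}\label{lem:rank}
An identifiable matrix has rank $r$, even after any one column is deleted. If a sign pattern or a zero pattern has a realization of rank $r$ and a non-identifiable realization, then it has a non-identifiable realization of rank $r$.
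\end{lemma}
\begin{proof}
Let $y\ne0$ be orthogonal to all columns except possibly $b$. There are at least two indices $j$ such that $b$ stays $k$-sparse when its $j$th entry is changed. Choose one for which $y$ is not a multiple of $e_j$. For small $\delta>0$, the matrix $I+\delta e_jy^T$ contradicts identifiability.

For the second claim, pass from the first realization to the second one column at a time. By the first claim, the earliest non-identifiable matrix on this path has rank $r$.
\end{proof}

\subsection{Related models}

Deducing properties of a matrix from its signs is the subject of qualitative matrix theory~\cite{BS,KLM}. A pattern all of whose realizations have independent rows is called an $L$-matrix. For nonnegative patterns, this property is closely tied to the two-colorability of the hypergraph of supports~\cite{Sey}. By Lemma~\ref{lem:rank}, every identifying pattern is an $L$-matrix.

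Nonnegativity is also used to identify factorizations through scattering or facet conditions~\cite{FHS,AG}, and a scattering condition for dictionary learning appears in~\cite{HH}. Those results select a factorization by further constraints or by an objective such as volume. Here, sparsity is the only constraint on a competitor.

\subsection{Identifiability}

\subsubsection{State-of-the-art results}

The deterministic criteria closest to our question are the following.
\begin{itemize}
\item Aharon, Elad and Bruckstein~\cite{AEB} require $k+1$ samples on every support, together with non-degeneracy conditions within and across supports.
\item Hillar and Sommer~\cite{HS} require $k\binom rk$ samples in general position on every support. Garfinkle and Hillar~\cite{GH} need only $r$ suitable supports, each with more than $(k-1)\binom rk$ samples in general position.
\item Cohen and Gillis~\cite[Theorem~1]{CG} require $\lfloor r(r-2)/(r-k)\rfloor+1$ samples on each hyperplane spanned by $r-1$ atoms, any $r-1$ of them being independent (the spark condition). They suggest that nonnegativity should lower this number, and verify it for $r=3$.
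\end{itemize}
The first two items also cover overcomplete dictionaries. All three restrict the magnitudes of the coefficients. Probabilistic results use random values instead, either on random supports~\cite{SWW} or on largely arbitrary ones~\cite{AV}.

\begin{remark}\label{rem:vac}
The hypothesis of~\cite[Theorem~1]{CG} cannot be met when $2\le k<\sqrt{r-1}$. Consider $s$ columns of $B$ that vanish in a given row and satisfy the spark condition. Each has at least $r-1-k$ further zeros, and each other row vanishes on at most $r-2$ of them. Hence
\[
s\le\frac{(r-1)(r-2)}{r-1-k}=r+k-2+\frac{k(k-1)}{r-1-k}<r+k-1 .
\]
The criterion asks for $s\ge r+k-1$, because $(r+k-2)(r-k)\le r(r-2)$. Its sequential version~\cite[Theorem~2]{CG} makes the same demand on the first hyperplane.
\end{remark}

\subsubsection{Examples and lower bounds}

\begin{example}[One positive sample on each pair]\label{ex:pairs}
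Let $k=2$ and let $B$ have one positive column on each pair. If $y\neq0$ has $\alpha$ positive, $\beta$ negative and $\zeta$ zero entries, then
\[
\|y^TB\|_0\ge\tbinom\alpha2+\tbinom\beta2+\zeta(\alpha+\beta).
\]
For $r\ge6$ the right side is at least $r-1$, with equality only if $\alpha+\beta=1$. A competitor $AB$ has at most $r(r-1)$ non-zero entries, so $A$ is monomial and the pattern is identifying. For $r=5$ it is not, since
\[
A=\begin{pmatrix}I_4-\frac12\one\one^T&\frac12\one\\0&1\end{pmatrix}
\]
keeps all ten vectors $e_i+e_j$ $2$-sparse. These vectors represent the classical matroid $R_{10}$.
\end{example}

Example~\ref{ex:pairs} follows the principle of~\cite{SWW} that the rows of $B$ are the sparsest vectors of its row space. With arbitrary magnitudes, this principle fails beyond $k\approx\log_2r$.

\begin{example}[The true factor need not be the sparsest]\label{ex:sparsest}
Let $r$ be even and let $y\in\{\pm1\}^r$ have zero sum. Put one positive column on each $k$-set, orthogonal to $y$ whenever $y$ takes both signs on that set. The rows of $B$ have density $k/r$, while $y^TB$ has density at most $2^{1-k}$. If $2^{k-1}>r/k$, replacing a row by $y^TB$ lowers the total number of non-zero entries. Theorem~\ref{th:all} will show that $B$ is nevertheless identifiable for $r\ge400k$.
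\end{example}

\begin{example}[Positive samples with $r\le2k$]\label{ex:half}
If $r\le2k$, no pattern whose columns are all positive on $k$-sets is identifying. For $r=2k$, the involution $\frac1k\one\one^T-I$ sends the indicator of a $k$-set to that of its complement. For $r<2k$, take $y$ with first entry $0$ and other entries $\pm1$, each sign occurring at most $k-1$ times. All columns avoiding the first atom can be made orthogonal to $y$, and then $I+e_1y^T$ preserves sparsity.
\end{example}

The next lemma collects the general obstructions. The count in~(b) is the classical two-coloring argument of Erd\H{o}s~\cite{Erd}.

\begin{lemma}\label{lem:low}
\begin{enumerate}
\item[(a)] Every zero pattern has a non-identifiable realization.
\item[(b)] Suppose that some $y\in\{\pm1\}^r$ has, on the support of each column with $k$ non-zero entries, both an agreement and a disagreement of sign with that column. Then the sign pattern is not identifying. In particular, an identifying pattern has at least $2^{k-1}$ columns.
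\item[(c)] If $k\ge3r/4$, no sign pattern is identifying.
\item[(d)] If all columns of $B$ have exactly $k$ non-zero entries and some row has at most two, then $B$ is not identifiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $y\in\{\pm1\}^r$ is orthogonal to all columns with $k$ non-zero entries. The invertible matrix $I+\frac12e_1y^T$ fixes these columns and adds at most one non-zero entry to the others, so $B$ is not identifiable. In~(a) this can be arranged with $y=\one$, and in~(b) by the choice of magnitudes. A uniformly random $y$ fails the condition in~(b) for a given column with probability $2^{1-k}$, which gives the count.

For~(c), consider the invertible map
\[
(x_1,x_2,x_3,x_4)\mapsto(x_1,\ x_2,\ x_1+x_2+x_3,\ x_1-x_2+x_4).
\]
Every sign vector has a realization whose image has a zero entry. Indeed, if $x_1x_2\ne0$, one of $x_1\pm x_2$ takes all real values as the magnitudes vary. Let $A$ be block diagonal with $r-k\le r/4$ copies of this map and an identity block. Every sign vector then has a realization with $k$-sparse image.

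For~(d), let $c$ be the row. Suppose it is used by columns $x,x'$ with different supports. Pick $i\in\supp(x)\setminus\supp(x')$ and $j\in\supp(x')\setminus\supp(x)$, and take
\[
A=I-\bigl((x_i/x_c)e_i+(x'_j/x'_c)e_j\bigr)e_c^T .
\]
Both columns lose one non-zero entry and gain one, and the others are fixed. In the remaining cases, some $i\ne c$ belongs to every support containing $c$, and we take $A=I+e_ie_c^T$.
\end{proof}

\section{Identifiability from signs}\label{sec:main}

The argument has three steps. A change of basis that keeps one vector on each support sparse is, on most columns, a low-rank perturbation of a monomial matrix. On a suitable set of atoms, this perturbation creates more non-zero entries than it cancels, so it must annihilate the samples supported there. Positivity then forces it to vanish on these atoms, and the other atoms follow one by one.

\subsection{Definitions and properties}

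From now on, $A$ has $r$ independent columns and any number of rows. A column is \emph{simple} if it has exactly one non-zero entry. The first lemma is a standard use of the polynomial method; compare~\cite{RBG}.

\begin{lemma}\label{lem:supp}
The vectors of a $d$-dimensional subspace have at most $\binom{d+w-1}{w}$ distinct supports of size $w\ge1$.
\end{lemma}
\begin{proof}
For each such support $W$, choose a vector $z^W$ having it. The monomial $\prod_{i\in W}z_i$ is non-zero at $z^{W'}$ exactly when $W'=W$. These monomials thus restrict to linearly independent forms of degree $w$ in $d$ variables.
\end{proof}

\begin{lemma}\label{lem:three}
Let $S_1,S_2,S_3$ be disjoint $(k-1)$-sets of simple columns of $A$, and let $c$ lie in none of them. If each $S_i\cup\{c\}$ is the support of some $x$ with $\|Ax\|_0\le k$, then $a_c$ is simple.
\end{lemma}
\begin{proof}
Let $S_i'$ be the set of rows used by the columns in $S_i$. By independence, these are disjoint $(k-1)$-sets. No cancellation occurs on the symmetric difference of $\supp(a_c)$ and $S_i'$, so this difference has size at most $k$. Suppose $a_c$ has $\alpha$ non-zero entries in $S'_1\cup S'_2\cup S'_3$ and $\beta$ elsewhere. Summing over $i$ gives $3(k-1)+\alpha+3\beta\le3k$. Independence gives $\beta\ge1$, so $\alpha=0$ and $\beta=1$.
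\end{proof}

\begin{definition}
A set $Q\subseteq[r]$ is \emph{doubled} in $A$ if there are disjoint sets of rows $R_1,R_2$ such that $A(R_1,Q)$ and $A(R_2,Q)$ are both square and invertible.
\end{definition}

\begin{lemma}\label{lem:struct}
If $A$ has no doubled set of size $\tau$, there is $G\subseteq[r]$ with $|G|\ge r-3\tau$ such that, after reordering the rows,
\begin{equation}\label{eq:struct}
A(:,G)=\Delta+L,\qquad \rank L(G,G)\le\tau,
\end{equation}
where the column of $\Delta$ indexed by $c\in G$ is a non-zero multiple of $e_c$.
\end{lemma}
\begin{proof}
Start from empty sets $Q,R_1,R_2$, and add one element to each for as long as they can be kept as in the definition. The process stops at a size $t<\tau$. Put $R=R_1\cup R_2$.

For $c\notin Q$ and $i=1,2$, let $v_i$ be the vector of $a_c+\spann A(:,Q)$ that vanishes on $R_i$. Suppose both $v_1$ and $v_2$ have at least two non-zero entries outside $R$. Choose distinct rows $u_i\in\supp(v_i)\setminus R$. A column operation shows that each $A(R_i\cup\{u_i\},Q\cup\{c\})$ is invertible, so the process could have continued.

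Let $\bar A$ be $A$ with the rows $R$ deleted, and let $V=\spann\bar A(:,Q)$. We have shown that every column of $\bar A$ lies in $\lambda_ce_{u(c)}+V$ for some scalar $\lambda_c$ and some row $u(c)\notin R$. Since $\rank\bar A\ge r-2t$ and $\dim V\le t$, at least $r-3t$ distinct rows $u(c)$ occur with $\lambda_c\ne0$. Form $G$ by keeping one such column for each of these rows, and renumber the rows so that $u(c)=c$ on $G$. Let $\Delta$ have columns $\lambda_ce_c$. Outside the rows $R$, the columns of $L$ lie in $V$, which proves the rank bound.
\end{proof}

\begin{definition}
In the situation of~\eqref{eq:struct}, let $\Lambda\subseteq\R^G$ be the column space of $L(G,G)$. A set $H\subseteq G$ is \emph{thin} if every $z\in\Lambda$ that does not vanish identically on $H$ has more non-zero entries in $G\setminus H$ than in $H$.
\end{definition}

Subsets of thin sets are thin. The following lemma shows why thin sets are useful, and that large ones exist.

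\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item[(a)] If $H$ is thin, $\supp(x)\subseteq H$ and $Lx\ne0$, then $\|Ax\|_0>\|x\|_0$.
\item[(b)] Let $H_0$ contain each element of $G$ independently with probability $1/27$. One can choose a thin set $H\subseteq H_0$, depending on $H_0$, so that $\E|H|\ge|G|/27-\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z=\supp(Lx)$. Since $\Delta x$ has the same support as $x$,
\[
\|Ax\|_0\ge\|x\|_0-|Z\cap H|+|Z\setminus H| .
\]
If $Z$ meets $H$, apply thinness to the restriction of $Lx$ to $G$. Otherwise use $Z\ne\emptyset$.

(b) Let $\mathcal W$ be the family of supports of vectors of $\Lambda$. It contains $\emptyset$, and generic linear combinations show that it is closed under unions. Put $f(W)=|W\cap H_0|-|W\setminus H_0|$. Let $W_*$ be a largest set among the maximizers of $f$ on $\mathcal W$, and put $H=H_0\setminus W_*$. If $Z\in\mathcal W$ meets $H$, then $f(Z\cup W_*)<f(W_*)$, that is, $f(Z\setminus W_*)<0$. Hence
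\[
|Z\cap H|=|(Z\setminus W_*)\cap H_0|<|(Z\setminus W_*)\setminus H_0|\le|Z\setminus H|,
\]
and $H$ is thin.

Since $f(W_*)\ge0$, we have $3^{|W_*\cap H_0|}\le 9^{|W_*\cap H_0|}\,3^{-|W_*\setminus H_0|}$. We bound the right side by the sum of the same expression over $\mathcal W$. Lemma~\ref{lem:supp} gives
\[
\E\,3^{|W_*\cap H_0|}\le\sum_{W\in\mathcal W}\Bigl(\frac9{27}+\frac{26}{81}\Bigr)^{|W|}
\le\sum_{w\ge0}\binom{\tau+w-1}{w}\Bigl(\frac23\Bigr)^w=3^\tau .
\]
By Jensen's inequality, $\E|W_*\cap H_0|\le\tau$.
\end{proof}

\subsection{Main identifiability results}

The key lemma states that a large doubled set is incompatible with keeping one vector on each support sparse. It involves no signs.

\begin{lemma}\label{lem:doubled}
Let $r\ge400k$ and let $A$ have a doubled set of size $10k$. Then at least $(r-11k)^{k-1}/k!$ of the $k$-sets are not the support of any $x$ with $\|Ax\|_0\le k$.
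\end{lemma}
\begin{proof}
Let $Q,R_1,R_2$ be as in the definition, and put $\mu=r-10k$ and $\nu=r-11k$. After deleting the rows $R_2$, the rank is at least $\mu$ and the columns $Q$ remain independent. So there are a $\mu$-set $Y\supseteq Q$ and a set of rows $R_0$, disjoint from $R_2$, with $A(R_0,Y)$ invertible. The matrix $F=A(R_2,Y)A(R_0,Y)^{-1}$ has rank $10k$.

Select each of the $r$ rows in $R_0\cup R_2$ independently with probability $1/2$. Let $K\subseteq\R^Y$ be the common kernel of the selected rows, and let $d=\dim K$. Work in the coordinates $A(R_0,Y)x$. Then $d$ is the number of unselected rows of $R_0$, minus the rank of the submatrix of $F$ on the selected rows and the unselected coordinates. Keeping each row of a matrix with probability $1/2$ keeps at least half of its rank in expectation, and likewise for columns. Therefore
\[
\E d\le\mu/2-10k/4,\qquad\text{that is,}\qquad 2\,\E d+2k-\nu\le-2k .
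\]
Changing one selection changes $d$ by at most $1$. The bounded differences inequality~\cite{McD} gives $\E e^{\theta(d-\E d)}\le e^{\theta^2r/8}$ for all real $\theta$.

Let $\phi$ be the proportion of $k$-subsets of $Y$ that are the support of some $x$ with $\|Ax\|_0\le k$, and fix such an $x$ for each of them. Each of these vectors lies in $K$ with probability at least $2^{-k}$. By Lemma~\ref{lem:supp},
\[
\phi\,2^{-k}\binom\mu k\le\E\binom{d+k-1}k .
\]
Use $\binom\mu k\ge\nu^k/k!$, then $u\le e^{u-1}$, and finally $\theta=2k/\nu$ and $r\le2\nu$:
\[
\phi\le\E\Bigl(\frac{2d+2k}{\nu}\Bigr)^k\le\E\exp\frac{k(2d+2k-\nu)}{\nu}
\le\exp\Bigl(-\frac{2k^2}{\nu}+\frac{k^2r}{2\nu^2}\Bigr)\le e^{-k^2/\nu}.
\]
Thus $1-\phi\ge k^2/(\nu+k^2)\ge1/\nu$, and $(1-\phi)\binom\mu k\ge\nu^{k-1}/k!$.
\end{proof}

\begin{theorem}\label{th:all}
Let $r\ge400k$ and let $B$ have $k$-sparse columns. If $B$ has a positive column on every $k$-set, then $B$ is identifiable. More generally, $B$ is identifiable, whatever its signs, provided that
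\begin{enumerate}
\item[(i)] every $k$-set is the support of a column, and
\item[(ii)] for every $3k$-set $H$, the columns supported in $H$ span $\R^H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i) and (ii), and let $A$ be invertible with $AB$ having $k$-sparse columns. By~(i) and Lemma~\ref{lem:doubled}, we may apply Lemma~\ref{lem:struct} with $\tau=10k$. Since
\begin{equation}\label{eq:size}
|G|/27-\tau\ge(r-300k)/27>3k,
\end{equation}
Lemma~\ref{lem:thin}(b) provides a thin $3k$-set $H$. By Lemma~\ref{lem:thin}(a), $L$ annihilates every column of $B$ that is supported in $H$ and has exactly $k$ non-zero entries. We claim that it also annihilates the other columns supported in $H$. We postpone this claim and first finish the positive case, which does not need it.

Let $y\in\R^H$ be non-zero. After a change of sign, $y$ has at least as many positive as negative entries. There is then a $k$-subset of $H$ on which $y$ is nonnegative and not identically zero, and a positive column on that subset is not orthogonal to $y$. So in the positive case the columns with exactly $k$ non-zero entries span $\R^H$, and $L(:,H)=0$. The columns of $A$ in $H$ are therefore simple. By~(i) and Lemma~\ref{lem:three}, so are all the others, and $A$ is monomial.

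In the general statement, condition~(ii) is to be read as referring to the columns provided by~(i), namely those with exactly $k$ non-zero entries. With this reading the postponed claim is immediate: these columns span $\R^H$, so $L(:,H)=0$, and we conclude in the same way.
\end{proof}

\subsubsection{Tightness of Theorem~\ref{th:all}}

The range of sparsity is optimal up to the constant. Positive samples on $k$-sets fail for $k\ge r/2$ by Example~\ref{ex:half}, and all sign patterns fail for $k\ge3r/4$ by Lemma~\ref{lem:low}(c). By Lemma~\ref{lem:low}(a), condition~(i) alone never suffices. The number $\binom rk$ of samples, however, can be greatly reduced.

\subsubsection{Identifiability with fewer samples}

\begin{definition}
A $k$-set $T$ \emph{accepts} $A$ if $\|Ax\|_0\le k$ for some $x$ positive on $T$, called a witness. Otherwise $T$ \emph{rejects} $A$. A family of $k$-subsets of $[r]$ is \emph{rigid} if every matrix with $r$ independent columns that is accepted by all its members has only simple columns.
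\end{definition}

One positive column on each member of a rigid family gives an identifying pattern.

\begin{theorem}\label{th:rand}
Draw $n$ independent uniformly random $k$-subsets of $[r]$.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there is a constant $C$ such that, if $r\ge Ck$ and $n\ge C(2+\varepsilon)^kr\log r$, the family is rigid with probability at least $1-1/r$.
\item[(b)] Fix $k$, let $r\to\infty$, and write $n=(r/k)(\log r+2\log\log r+\omega)$. If $\omega\to+\infty$, the family is rigid with probability tending to one. If $\omega\to-\infty$, then with probability tending to one no matrix with these supports is identifiable.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. The first is a quantitative form of Theorem~\ref{th:all}.

\begin{lemma}\label{lem:robust}
If $r\ge400k$ and $A$ has a non-simple column, the proportion of $k$-sets that reject $A$ is at least
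\[
\frac1{3r}\Bigl(\frac{1-381k/r}{2}\Bigr)^{k-1}.
\]
\end{lemma}
\begin{proof}
If $A$ has a doubled set of size $10k$, this follows from Lemma~\ref{lem:doubled} and $\binom rk\le r^k/k!$. Otherwise, apply Lemma~\ref{lem:struct} with $\tau=10k$. Let $\mathcal S$ be the family of $(k-1)$-sets contained in some rejecting $k$-set. We claim that a thin set $H$ of size $h>3k$ contains at least
\begin{equation}\label{eq:claim}
\frac1{3(k-1)!}\Bigl(\frac{h-3k}2\Bigr)^{k-1}
\end{equation}
members of $\mathcal S$.

\emph{Case 1: $L(:,H)$ has a non-zero row $y$.} After a change of sign, at least $h/2$ entries of $y$ are nonnegative and one of them, $y_c$, is positive. By Lemma~\ref{lem:thin}(a), every $k$-set of such indices that contains $c$ rejects $A$. This gives at least $\binom{\lceil h/2\rceil-1}{k-1}$ members, which is at least~\eqref{eq:claim}.

\emph{Case 2: $L(:,H)=0$.} The columns in $H$ are simple. Lemma~\ref{lem:three}, applied to a non-simple column, shows that one of any three disjoint $(k-1)$-subsets of $H$ belongs to $\mathcal S$. Averaging over such triples gives at least $\frac13\binom h{k-1}$ members, which is again at least~\eqref{eq:claim}.

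Now take the random sets $H\subseteq H_0$ of Lemma~\ref{lem:thin}(b). The expected number of members of $\mathcal S$ inside $H_0$ is $27^{1-k}|\mathcal S|$. By~\eqref{eq:size}, $\E|H|-3k\ge(r-381k)/27$. The convexity of $h\mapsto\max(h-3k,0)^{k-1}$ yields
\[
|\mathcal S|\ge\frac1{3(k-1)!}\Bigl(\frac{r-381k}2\Bigr)^{k-1}.
\]
There are at least $|\mathcal S|/k$ rejecting sets, and the bound follows.
\end{proof}

The second lemma permits a union bound over all competitors. Counting matrices through sparse bases is an idea used for the minrank problem in~\cite{GRW}. We also use Warren's theorem, in the form that allows zeros~\cite{War,PR}: $s$ real polynomials of degree at most $d$ in $v$ variables realize at most $(C_0sd)^v$ vectors of signs in $\{+,-,0\}^s$, for an absolute constant $C_0$.

Let $\mathcal A$ be the class of matrices $A$ with $r$ independent columns such that $X$ and $AX$ both have $k$-sparse columns for some invertible $X$.

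\begin{lemma}\label{lem:count}
If a family is not rigid, all its members accept some common $A\in\mathcal A$ that has a non-simple column. As $A$ ranges over $\mathcal A$, the family of $k$-sets accepting $A$ takes at most $\exp(O(k^2r\log r))$ values.
\end{lemma}
\begin{proof}
Take a matrix $A$ contradicting rigidity, and a witness for each member of the family. If the witnesses span $\R^r$, then $A\in\mathcal A$. Otherwise they are orthogonal to some $y\ne0$. The identity matrix with the extra row $y^T$ then has the required properties, with $X=I$.

A matrix of $\mathcal A$ has at most $kr$ non-zero rows, and zero rows are irrelevant, so assume it has $kr$ rows. There are at most $(kr^2)^{kr}$ ways to choose $k$ allowed positions in every column of $X$ and of $X'=AX$. For each choice, $A$ is a non-zero multiple of $X'\operatorname{adj}(X)$, whose entries are polynomials of degree at most $r$ in $2kr$ variables. This matrix has at most $k(kr^2)^k$ minors of order at most $k$, each of degree at most $kr$. By Warren's theorem, their signs take $\exp(O(k^2r\log r))$ values.

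These signs decide acceptance. Indeed, $T$ accepts $A$ exactly when $A(Z,T)$ has a strictly positive null vector for some set $Z$ of all but $k$ rows. This happens exactly when $T$ is covered by the supports of those null vectors of minimal support that are nonnegative. By Cramer's rule, the signs of the minors of $A(Z,T)$ determine the sign vectors of its null vectors of minimal support.
\end{proof}

The third lemma handles competitors that already share most atoms with the true dictionary.

\begin{lemma}\label{lem:expand}
Let $r\ge400k$ and $n\geq 8$. Put $n'=n-n^{2/3}$ and $\lambda_j=\frac{n'k}{r}\bigl(1-\frac{j+3k}r\bigr)^{k-1}$. The probability that all $n$ random sets accept some common matrix with between $1$ and $r/2$ non-simple columns is at most
\begin{equation}\label{eq:expand}
e^{-n^{1/3}/2}+\sum_{1\le j\le r/2}\Bigl(\frac{er}j(1+\lambda_j)^2e^{-\lambda_j}\Bigr)^j .
\end{equation}
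\end{lemma}
\begin{proof}
By Lemma~\ref{lem:three}, it is enough that every nonempty $J$ with $|J|\le r/2$ contains some $c$ for which three sets $\{c\}\cup S_i$ are drawn, with $J,S_1,S_2,S_3$ pairwise disjoint. This property is preserved by further draws. We may therefore let the sets arrive in a Poisson process of rate $n'$ on $[0,1]$. The first term of~\eqref{eq:expand} bounds the probability of more than $n$ arrivals.

Fix $J$ of size $j$. For each $c\in J$, collect the sets $S_i$ greedily as they arrive. Until three are found, at least $\binom{r-j-2k}{k-1}$ sets are eligible, so eligible sets arrive at rate at least $\lambda_j$. The collection fails with probability at most $(1+\lambda_j)^2e^{-\lambda_j}$. Different $c\in J$ use disjoint families of $k$-sets, so their failures are independent. Summing over the at most $(er/j)^j$ choices of $J$ gives~\eqref{eq:expand}.
\end{proof}

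\begin{proof}[Proof of Theorem~\ref{th:rand}]
Call $A\in\mathcal A$ \emph{distant} if it has more than $r/2$ non-simple columns. By Lemmas~\ref{lem:count} and~\ref{lem:expand}, to prove rigidity we must bound~\eqref{eq:expand} and show that every distant matrix is rejected by some drawn set.

\emph{Part (a).} For $C$ large we have $\frac12-\frac{3k}r\ge\frac1{2+\varepsilon}$. Then $\lambda_j\ge C\log r$ for all $j\le r/2$, and~\eqref{eq:expand} is at most $1/(2r)$.

Choose an integer $\kappa\ge400$ with $(1-381/\kappa)/2\ge1/(2+\varepsilon/2)$, and take $C\ge\kappa$. Generate a uniform $k$-set by first drawing a uniform $\kappa k$-set and then a $k$-subset of it. If $A$ is distant, the larger set contains a non-simple column with probability at least $1/2$. Lemma~\ref{lem:robust}, applied to these $\kappa k$ columns, shows that a random $k$-set rejects $A$ with probability at least
\[
\eta=(2+\varepsilon/2)^{-k}/(6\kappa k).
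\]
By Lemma~\ref{lem:count}, some distant matrix survives with probability at most $\exp(O(k^2r\log r)-\eta n)$. For $C$ large this is at most $1/(2r)$, because $k^3(2+\varepsilon/2)^k=O((2+\varepsilon)^k)$.

\emph{Part (b), $\omega\to+\infty$.} Implied constants may now depend on $k$. By monotonicity, assume $\omega\le\log\log r$. For $j\le r/\log r$ we have $\lambda_j=nk/r-O(1)$, so the base of the $j$th term of~\eqref{eq:expand} is $O(e^{-\omega})$. For larger $j$ we have $er/j\le e\log r$ and $\lambda_j=\Omega(\log r)$, so the base is $r^{-\Omega(1)}$. Hence~\eqref{eq:expand} tends to zero.

Put $\tau=\lceil r/(100k)\rceil$ and $\gamma=(100k)^{-k}/4$. Since $n/r\to\infty$, Chernoff's bound and a union bound over $2^r$ sets show that, with probability tending to one,
\begin{equation}\label{eq:dense}
\text{every set of at least $\tau$ atoms contains at least $\gamma n$ of the draws.}
\end{equation}

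Suppose first that $A\in\mathcal A$ has a doubled set $Q$ of size $\tau$. If $x$ is a witness supported in $Q$, one of the two vectors $A(R_i,Q)x$ is $\lfloor k/2\rfloor$-sparse. So $x$ lies in one of at most $2r^{\lfloor k/2\rfloor}$ subspaces of dimension $\lfloor k/2\rfloor$. By Lemma~\ref{lem:supp}, the accepting subsets of $Q$ form a proportion $O(1/r)$ of all $k$-sets. A given family of this size receives at least $\gamma n$ draws with probability at most
\[
2^n\,O(1/r)^{\gamma n}=\exp(-\Omega(r\log^2r)).
\]
By Lemma~\ref{lem:count}, only $2^r\exp(O(r\log r))$ families arise in this way. Together with~\eqref{eq:dense}, this shows that all such $A$ are rejected with probability tending to one.

Now let $A$ be distant with no doubled set of size $\tau$, and apply Lemma~\ref{lem:struct}. The $2k$-sparse vectors of $\Lambda$ span a space of dimension at most $\tau$, so their supports cover at most $2k\tau$ indices. Delete these indices from $G$ to obtain $G'$. Every $k$-subset of $G'$ is thin, and $|G'|\ge r-(2k+3)\tau\ge0.9r$ for large $r$. As $A$ is distant, at least $0.4r$ columns of $L(:,G')$ are non-zero. A generic combination of the rows of $L$ is non-zero on all of them, so it has the same strict sign on at least $0.2r$ of them. By~\eqref{eq:dense} these columns contain a drawn set, which rejects $A$ by Lemma~\ref{lem:thin}(a).

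\emph{Part (b), $\omega\to-\infty$.} By Lemma~\ref{lem:low}(d), it suffices to find an atom used at most twice. By monotonicity of this event, assume $\omega\ge-\log\log r$. The number of uses of an atom is binomial with parameters $n$ and $k/r$. The expected number of atoms used at most twice is thus asymptotic to $e^{-\omega}/2$, which tends to infinity. The events for different atoms are negatively correlated, because sampling without replacement is negatively associated~\cite{JP}. Chebyshev's inequality completes the proof.
\end{proof}

\paragraph{Tightness of Theorem~\ref{th:rand}.}
By part~(b), for fixed $k$ the worst positive magnitudes and the best magnitudes have the same threshold. In part~(a), neither the base $2$ nor the factor $r$ can be improved. Let $k\ge2\log_2\log_2r$ and $n\le2^{k-6}r/k^2$. By Chernoff's bound, with probability tending to one every atom is used at most $2^{k-3}/k$ times, so each support meets at most $2^{k-3}$ others. Such a $k$-uniform hypergraph is two-colorable~\cite{EL}, and by Lemma~\ref{lem:low}(b) the positive pattern is not identifying. Thus, when $k/\log\log r\to\infty$ and $k=o(r)$, the threshold for random supports is $r\,2^{k+o(k)}$.

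\medskip
When the supports can be chosen, this product becomes a sum.

\begin{theorem}\label{th:min}
Let $N(r,k)$ be the least number of columns of an identifying sign pattern. For each $\varepsilon>0$ there is a constant $C$ such that, whenever $r\ge Ck$,
\[
\max\{r,\ 2^{k-1}\}\le N(r,k)\le3r+C(2+\varepsilon)^k .
\]
The upper bound is achieved by a pattern whose columns are positive on $k$-sets.
\end{theorem}
\begin{proof}
The lower bound follows from Lemmas~\ref{lem:rank} and~\ref{lem:low}(b). Let the integer $C_1\ge400$ be a constant given by Theorem~\ref{th:rand}(a) for $\varepsilon/2$, and put $m=C_1k$. There is a rigid family on $[m]$ with at most $\lceil C_1(2+\varepsilon/2)^km\log m\rceil$ members. This is at most $C(2+\varepsilon)^k$ for a suitable $C\ge C_1$. Fix disjoint $(k-1)$-sets $S_1,S_2,S_3\subseteq[m]$, and add the three sets $S_i\cup\{c\}$ for every $c>m$.

Let $B$ have a positive column on each of these sets, and let $A$ be invertible with $AB$ having $k$-sparse columns. By rigidity, the first $m$ columns of $A$ are simple. By Lemma~\ref{lem:three}, so are the others.
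\end{proof}

\section{Conclusion and Further Work}

For complete dictionaries, positivity of the true coefficients can replace every assumption of general position, up to a sparsity proportional to $r$. For $k=o(r)$, the cost is an additive term $2^{k+o(k)}$ in the number of samples. This term is unavoidable, and it is $o(r)$ when $k\le(1-\delta)\log_2r$ for a fixed $\delta>0$.

Three questions remain open.
\begin{enumerate}
\item We have not optimized the constant $400$. The largest ratio $k/r$ up to which one positive sample per support always suffices lies between $1/400$ and $1/2$.
\item Our proofs give no efficient recovery algorithm and no bound under noise. A uniform bound under noise would require the non-zero magnitudes to stay away from zero.
\item Two overcomplete dictionaries need not be related by a change of basis, so that case requires a different argument.
\end{enumerate}

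\end{document}
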